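# A Newton Method with Polylogarithmic Amortized Work per Iteration for Constrained Partially Separable Problems of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Worst-case bounds for Newton methods on sparse nonconvex problems multiply the number of iterations by the cost of a factorization. We show that this product can be replaced by a sum when the KKT-matrix has small treewidth.

Let the objective be a sum of $N$ element functions with Lipschitz continuous Hessians, and let the constraints be linear equalities. Suppose that the Lipschitz constants, a feasible point and a balanced assembly tree of width $\tau$ are given. A deterministic method then finds a feasible point with Lagrangian gradient at most $\epsilon$ in the maximum norm and reduced curvature at least $-\sqrt{L\epsilon}$. It uses $\tilde O(N+\Delta L^{1/2}\epsilon^{-3/2})$ evaluations of single elements and $\tilde O(\tau^3(N+\Delta L^{1/2}\epsilon^{-3/2}))$ operations in exact arithmetic. Here $\Delta$ is the initial objective gap, and $L$ combines the Lipschitz constants of elements that share a variable. No condition number enters, and every step may change every variable.

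Given a strictly feasible point and boundedness assumptions, estimates of the same additive form are obtained for bound constraints and for smooth nonconvex inequality constraints. In the latter case the optimality conditions are of Fritz John type.

**Keywords:** Constrained minimization, modified Newton method, inertia control, negative curvature, partial separability, treewidth, worst-case complexity.

## 1. Introduction

This paper concerns the total work needed to find an approximate second-order point of

$$\begin{array}{ll}\underset{x\in\mathbb R^n}{\text{minimize}} & f(x)=\sum_{e=1}^N f_e(U_ex)\\ \text{subject to} & Ax=b,\end{array}\tag{1.1}$$

where $A$ is $m\times n$ and $U_e$ selects the few variables on which the *element* $f_e$ depends. Objectives of this form are called partially separable, see Griewank and Toint [GT82]. The elements need not be convex, and $A$ may have any rank. A feasible point $x_0$ is given, and $\Delta$ denotes the difference between $f(x_0)$ and the infimum of (1.1). We seek a feasible $x$ such that, for some $\lambda$,

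$$\|\nabla f(x)-A^T\lambda\|_\infty\le\epsilon\qquad\text{and}\qquad p^T\nabla^2f(x)p\ge-\sqrt{L\epsilon}\,\|p\|^2\ \text{ whenever }Ap=0.\tag{1.2}$$

The constant $L$ is defined in (7.1). If each variable occurs in at most $k$ nonquadratic elements, it may be taken as $k^3$ times the largest Lipschitz constant of an element Hessian.

A Newton method for (1.1) works with the KKT-matrix

$$K=\begin{pmatrix}\nabla^2f(x)&A^T\\A&0\end{pmatrix}.$$

Forsgren and Murray [FM90], extending Moré and Sorensen [MS79], showed that one factorization of $K$ gives feasible directions of both descent and negative curvature if the inertia is controlled during the elimination. They also studied a method in which the Hessian is given a small fixed shift. Later work bounds the number of iterations of regularized Newton methods by a multiple of $\Delta\epsilon^{-3/2}$, see Nesterov and Polyak [NP06], Cartis *et al.* [CGT11] and Royer and Wright [RW18]. Chen *et al.* [CTW19] treat partially separable problems, counting evaluations of the whole objective.

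In a large problem $\Delta$ is typically proportional to $n$. The resulting bound on the work is then quadratic in $n$, even if $K$ is banded and $\epsilon$ is fixed. The iteration count is not the weak point of this estimate. Carmon *et al.* [CDHS20] give a chain of two-variable elements on which every zero-respecting method needs that many iterations.

For convex problems a similar obstacle has been overcome. Dong, Lee and Ye [DLY21] solve linear programs of small treewidth in nearly linear expected time by storing the iterates of an interior method implicitly; see also [GS22], [GSZ23] and [DGL24]. That approach follows a central path in about $\sqrt n$ steps. For nonconvex problems with linear constraints, Su *et al.* [SZH26] reduce the average cost of an iteration of a first-order interior method to about that of a matrix-vector product. In robotics, Kaess *et al.* [KJR12] reevaluate only those elements whose variables have moved, and update a factorization along its tree, but give no bound on the work to reach a stationary point.

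We show that, given a balanced assembly tree of width $\tau$ for $K$, conditions (1.2) can be met in

$$\tilde O\big(\tau^3(N+\Delta L^{1/2}\epsilon^{-3/2})\big)\tag{1.3}$$

exact arithmetic operations and $\tilde O(N+\Delta L^{1/2}\epsilon^{-3/2})$ evaluations of single elements. The notation $\tilde O$ hides a fixed power of $\log N$. The first term in (1.3) is the usual bound for *one* factorization with $N$ fronts of order $\tau$. The second is the classical iteration bound, with each iteration charged for only polylogarithmically many fronts. For fixed $\tau$, $L$ and $\epsilon$, and $\Delta=O(N)$, the whole minimization takes nearly linear time. We know of no earlier bound of this kind for nonconvex constrained problems.

The difficulty is that a change in one element may, through the constraints, move all the variables. The iterate must therefore be implicit, and yet every element that leaves the region where its model is valid must be found. After $k$ steps of unit length, a search guided by Euclidean norms may have to inspect $k^2$ elements, whereas the decrease obtained is only of order $k$. Two devices resolve this.

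1. A proximal term is added for each dyadic length scale. Moving the center of such a term releases enough decrease to pay for the search at that scale.
2. The centers are themselves implicit, and using them in the Newton equations would make the representation grow without limit. We split the iterate into logarithmically many layers, so that each solve feeds one layer into the next. A second shift of the Hessian makes the last layer negligible.

The other ingredients have precedents. Upper models that are renewed one at a time appear in Mairal [Mai15], and dyadic update schedules in Lee and Vempala [LV21]. Potential reduction by many cheap implicit steps is used by Chen *et al.* [CKL22]. Searching a tree for large components of an implicit vector is used in [DLY21], and nested orthonormal bases are standard for hierarchical matrices [CGP06].

The method is stated in Section 3 and analyzed in Section 4. Sections 5 and 6 give its implementation, and (1.3) is derived in Section 7. The analysis allows each element its own local scaling, and so covers barrier functions. This is used in Section 8 for inequality constraints.

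## 2. Basics

### 2.1. Terminology and assumptions

Unmarked norms are Euclidean. An *operation* is an exact real arithmetic operation, a comparison, or a square or cube root. The set of variables of element $e$ is $I_e$. We assume that $N\ge2$ and that every variable belongs to some $I_e$.

Each $f_e$ is twice continuously differentiable on an open set $\Omega_e$. The feasible set is

$$\mathcal F=\{x: Ax=b,\ U_ex\in\Omega_e\text{ for all }e\}.$$

We assume that $x_0\in\mathcal F$ and that $\Delta=f(x_0)-\inf_{\mathcal F}f$ is finite.

The method has one parameter $\mu>0$. A nonsingular matrix $D$ is *admissible* for $f_e$ at $a$ if, for all $\|s\|\le1$,

$$a+Ds\in\Omega_e\qquad\text{and}\qquad\big\|D^T\big(\nabla^2f_e(a+Ds)-\nabla^2f_e(a)\big)D\big\|\le\mu\|s\|.\tag{2.1}$$

An *evaluation* of element $e$ at $a=U_ex$, where $x\in\mathcal F$, returns $\nabla f_e(a)$, $\nabla^2f_e(a)$ and an admissible matrix. Explicit admissible matrices are given in Sections 7 and 8.

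### 2.2. Solution operators

Let a symmetric matrix $C$ be positive definite on a subspace $\mathcal N$ with basis $Z$. The *solution operator* of $C$ on $\mathcal N$ is $S=Z(Z^TCZ)^{-1}Z^T$. It does not depend on the basis, and for every $y$,

$$Sy\in\mathcal N\qquad\text{and}\qquad y-CSy\perp\mathcal N.\tag{2.2}$$

If $y^TCy\ge c\|y\|^2$ on $\mathcal N$ with $c>0$, then $\|S\|\le1/c$. On the zero subspace every matrix is positive definite, and $S=0$.

### 2.3. Assembly trees

Distribute the nonzeros of $A$ among the elements, so that $A=\sum_eA_eU_e$. Elements with $f_e=0$ may be included for this purpose. The *indices* of element $e$ are its variables and the constraints for which $A_e$ has a nonzero row.

An *assembly tree* is a rooted tree whose leaves are the elements and whose other nodes have two children. An *interface index* of a node $t$ is an index both of an element below $t$ and of an element not below $t$. The tree has *width* $\tau$ if no element has more than $\tau$ indices and no node has more than $\tau$ interface indices. It is *balanced* if its depth is $O(\log N)$. Throughout, a balanced assembly tree of width $\tau$, with its lists of interface indices, is part of the input.

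Such a tree exists whenever $K$ has small treewidth. Regard each $I_e$ as a clique in the graph of $K$, and let this graph have treewidth $\tau_0$. By Bodlaender and Hagerup [BH98], it has a binary tree decomposition with $O(n+m)$ bags, logarithmic depth, and at most $3\tau_0+3$ indices per bag.

Assign each element and each nonzero of $A$ to a bag that contains its indices. Add one zero element per bag to carry these nonzeros, and attach the elements of each bag to it by a balanced binary tree. After empty branches are removed and the tree is made binary, the interface of any node lies within one bag. This gives $\tau\le3\tau_0+3$ with $O(n+m)$ added elements. A dense row of $A$ increases $\tau_0$ by at most one.

## 3. A Method with Several Proximal Centers

### 3.1. The model

Let $J$ be the least integer such that $J\ge8$ and $2^J>N(J+1)^2$, so that $J=O(\log N)$. Define

$$\rho=2J,\qquad\theta=\mu/\rho^3,\qquad\sigma=J\theta.$$

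We work in the space $\mathcal E=\bigoplus_e\mathbb R^{I_e}$, and $y[e]$ denotes block $e$ of a vector $y\in\mathcal E$.

Each element has an *anchor* $a_e$, the point where it was last evaluated, and the admissible matrix $D_e$ obtained there. The *displacement* of a point $x$ is the vector $u\in\mathcal E$ with

$$u[e]=\rho D_e^{-1}(U_ex-a_e).$$

Let $r$ be the displacement of $x_0$, and let

$$\mathcal N=\{(D_e^{-1}U_ep)_e:\ Ap=0\}.$$

The solutions of $Ax=b$ correspond one-to-one to the displacements in $r+\mathcal N$.

Put $\psi_e(s)=f_e(a_e+D_es/\rho)$. By (2.1),

$$\|\nabla^2\psi_e(s)-\nabla^2\psi_e(0)\|\le\theta\|s\|\qquad\text{for }\|s\|\le\rho.\tag{3.1}$$

The model of element $e$ is

$$q_e(s)=\psi_e(0)+\nabla\psi_e(0)^Ts+\tfrac12s^TB_es,\qquad B_e=\nabla^2\psi_e(0)+\tfrac13\theta\rho I.$$

The second-order Taylor remainder of $\psi_e$ is at most $\theta\|s\|^3/6$, and hence

$$q_e(0)=\psi_e(0)\qquad\text{and}\qquad q_e(s)\ge\psi_e(s)\quad\text{for }\|s\|\le\rho.\tag{3.2}$$

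We write $q(u)=\sum_eq_e(u[e])=q(0)+g^Tu+\frac12u^TBu$, where $B$ is block diagonal.

### 3.2. The merit function

The current displacement is kept as a sum $u=v+w$. Newton steps change $v$, and steps of nonpositive curvature change $w$. Let $\xi=(v,w)$ and $\xi[e]=(v[e],w[e])$.

There are $J$ *centers* $\xi_j=(v_j,w_j)$, $j=0,\dots,J-1$, and we define $\xi_J=0$. Sums over the centers run from $0$ to $J-1$. The merit function is

$$\Phi=q(v+w)+\tfrac32\sigma\|v\|^2+\tfrac12\theta\sum_j\|\xi-\xi_j\|^2.$$

Its Hessians with respect to $w$ and $v$ are, respectively,

$$W=B+\sigma I\qquad\text{and}\qquad M=B+4\sigma I.$$

Its gradients are

$$\nabla_w\Phi=g+Bu+\theta\sum_j(w-w_j),\tag{3.3}$$

$$\nabla_v\Phi=g+Bu+3\sigma v+\theta\sum_j(v-v_j)=g+Mu-4\sigma w-\theta\sum_jv_j.\tag{3.4}$$

### 3.3. The Newton step

The vectors $v$ and $v_j$ are kept as sums of $J$ *layers*, $v=\sum_{k=1}^Jv^k$ and $v_j=\sum_{k=1}^Jv_j^k$.

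Suppose that $W$ is positive definite on $\mathcal N$, and let $S$ be the solution operator of $M$ on $\mathcal N$. Since $M=W+3\sigma I$, we have $\|S\|\le1/(3\sigma)$. The *target* $\hat v=\sum_{k=1}^J\hat v^k$ is defined by

$$\hat v^1=r-w-S(g+Mr-4\sigma w),\qquad\hat v^{k+1}=\theta S\sum_jv_j^k\quad(1\le k<J).\tag{3.5}$$

The last layers of the centers do not occur in (3.5). The next lemma identifies the effect of leaving them out.

**Lemma 3.1.** *Let $W$ be positive definite on $\mathcal N$, and let $\delta=\theta\sum_jv_j^J$. Then $\hat v+w\in r+\mathcal N$ and $\nabla_v\Phi(\hat v,w)+\delta\perp\mathcal N$. Consequently, $\hat v$ minimizes $\Phi(v,w)+\delta^Tv$ subject to $v+w\in r+\mathcal N$.*

**Proof.** Let $y=g+Mr-4\sigma w-\theta\sum_jv_j+\delta$. Summing (3.5) gives $\hat v+w=r-Sy$. By (3.4), $\nabla_v\Phi(\hat v,w)+\delta=y-MSy$. The claims follow from (2.2) and the positive definiteness of $M$ on $\mathcal N$. ∎

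### 3.4. The algorithm

To *refresh* element $e$ means the following. The anchor is moved to $a_e+D_eu[e]/\rho$, and the element is evaluated there. The quantities $D_e$, $B_e$, $g[e]$ and $r[e]$ are updated. Block $e$ of $\xi$, of every center and of every layer is set to zero. A refresh does not change the point $x$ represented by $u$.

**Algorithm 3.1.** *A Newton method with several proximal centers.*

> Evaluate every element at $x_0$, and set $\xi$, all centers and all layers to zero;
> **repeat**
> &emsp;**if** $W$ is not positive definite on $\mathcal N$ **then**
> &emsp;&emsp;Find $d\in\mathcal N$ with $\|d\|=1$, $d^TWd\le0$ and $d^T\nabla_w\Phi\le0$;
> &emsp;&emsp;$w\leftarrow w+d$;
> &emsp;**else**
> &emsp;&emsp;Form the target (3.5);
> &emsp;&emsp;**if** $\|\hat v-v\|\le1$ **then return** the point with displacement $\hat v+w$;
> &emsp;&emsp;$\alpha\leftarrow1/\|\hat v-v\|$;
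> &emsp;&emsp;$v^k\leftarrow(1-\alpha)v^k+\alpha\hat v^k$ for $k=1,\dots,J$;
> &emsp;**end if**
> &emsp;$l\leftarrow$ the largest $j\in\{0,\dots,J\}$ with $\|\xi-\xi_j\|^2\ge2^j$;
> &emsp;Copy $\xi$, with its layers, into $\xi_0,\dots,\xi_l$;
> &emsp;Refresh every element $e$ with $\|(\xi-\xi_{l+1})[e]\|>1$;
> **end repeat**

We call $l$ the *level* of the iteration.

## 4. Convergence Properties

We first verify that the algorithm is well defined and never leaves the region where the models are valid.

**Lemma 4.1.** *At the start of each iteration, $u\in r+\mathcal N$, $\xi=\xi_0$, and*

$$\|(\xi_j-\xi_{j+1})[e]\|\le1\qquad\text{for all }e\text{ and }0\le j<J.\tag{4.1}$$

*Let $\xi'=(v',w')$ be the pair after the step, or $(\hat v,w)$ in the final iteration. Then*

$$\|(\xi'-\xi_j)[e]\|\le j+1\quad(0\le j\le J),\qquad\|(v'+w')[e]\|\le\rho,\qquad\|\xi'\|^2<2^J,\tag{4.2}$$

*and the corresponding point lies in $\mathcal F$. In a nonfinal iteration, $0\le l<J$ and fewer than $2^{l+1}$ elements are refreshed.*

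**Proof.** The first assertions hold initially. Assume that they hold at the start of an iteration. Since $\|\xi'-\xi_0\|\le1$, summing (4.1) gives the first inequality of (4.2). For $j=J$ it reads $\|\xi'[e]\|\le J+1$. The other two inequalities follow from $\sqrt2(J+1)\le\rho$ and $N(J+1)^2<2^J$.

The step lies in $\mathcal N$, by the choice of $d$ or by Lemma 3.1. Together with (2.1), this shows that the new point is in $\mathcal F$.

A nonfinal step has length exactly one. Hence $j=0$ passes the test that defines $l$, while $j=J$ fails it. By maximality, $\|\xi'-\xi_{l+1}\|^2<2^{l+1}$, which bounds the number of refreshes.

After the copying, $\xi_j-\xi_{j+1}$ is zero for $j<l$ and unchanged for $j>l$. For $j=l$, the refreshes annihilate all blocks of norm greater than one, and they enlarge no block of any difference. They also preserve $\xi=\xi_0$ and the point $x$. This completes the induction. ∎

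The second shift makes the layers decay geometrically.

**Lemma 4.2.** *In every iteration, $\|\delta\|\le\theta/4$.*

**Proof.** Let $c=2^{J/2+1}$. We claim that $\|v^k\|$ and $\|v_j^k\|$ never exceed $c\,3^{1-k}$. This is true initially, and it is preserved by copying, refreshing and changing $w$.

In a Newton step, (3.5) gives

$$\|\hat v^{k+1}\|\le\frac{J\theta}{3\sigma}\,c\,3^{1-k}=c\,3^{-k}.$$

Since $0<\alpha<1$, the claim is preserved for layers $2,\dots,J$. The norms of these layers sum to at most $c/2$, and the new $v$ has norm at most $c/2$ by (4.2). Hence the new $v^1$ has norm at most $c$, which proves the claim.

It follows that $\|\delta\|\le\theta J\,2^{J/2+1}3^{1-J}$, and this is less than $\theta/4$ for $J\ge8$. ∎

An iteration of high level may refresh many elements, but it reduces $\Phi$ in proportion.

**Lemma 4.3.** *The sum of $2^l$ over all nonfinal iterations is at most $32J^3\Delta/\mu$.*

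**Proof.** A step along $d$ changes $\Phi$ by $d^T\nabla_w\Phi+\frac12d^TWd\le0$. A Newton step does not increase $\Phi+\delta^Tv$, by Lemma 3.1 and convexity. As the step has unit length, it increases $\Phi$ by at most $\theta/4$.

The copying removes the proximal terms $0,\dots,l$, the last of which is at least $\theta2^l/2$.

By (3.2) and (4.2), a refresh replaces $q_e(u[e])$ by the value $f_e(U_ex)$, which is no larger. It replaces the contribution of block $e$ to every other term of $\Phi$ by zero.

Each nonfinal iteration therefore reduces $\Phi$ by at least $\theta2^l/2-\theta/4\ge\theta2^l/4$. Initially $\Phi=f(x_0)$, and always $\Phi\ge q(u)\ge f(x)$ with $x\in\mathcal F$. The sum is thus at most $4\Delta/\theta=32J^3\Delta/\mu$. ∎

**Theorem 4.1.** *Under the assumptions of Section 2.1, Algorithm 3.1 stops after at most $1+32J^3\Delta/\mu$ iterations and $N+64J^3\Delta/\mu$ element evaluations. It returns $x\in\mathcal F$ with $\|D_e^{-1}(U_ex-a_e)\|\le1$ for all $e$. There are vectors $\lambda$ and $\eta_e$ such that*

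$$\nabla f(x)-A^T\lambda=\sum_eU_e^T\eta_e,\qquad\|D_e^T\eta_e\|\le2\mu,\tag{4.3}$$

*and*

$$p^T\nabla^2f(x)p\ge-2\mu\sum_e\|D_e^{-1}U_ep\|^2\qquad\text{whenever }Ap=0.\tag{4.4}$$

**Proof.** Only (4.3) and (4.4) remain to be shown. Let $\hat u=\hat v+w$ and $G=\nabla_v\Phi(\hat v,w)+\delta$, and put $h_e=\nabla\psi_e(\hat u[e])-G[e]$. From (3.1), the first form of (3.4), (4.2) and Lemma 4.2,

$$\|h_e\|\le\tfrac12\theta\rho^2+\tfrac13\theta\rho^2+3\theta J(J+1)+\tfrac12\theta J(J+1)+\tfrac14\theta\le2\theta\rho^2,$$

where we used $J(J+1)\le9\rho^2/32$ and $\rho\ge16$. With $\eta_e=\rho D_e^{-T}h_e$, this gives $\|D_e^T\eta_e\|\le2\mu$.

Given $p$ with $Ap=0$, let $y[e]=\rho D_e^{-1}U_ep$. Then $y\in\mathcal N$, and $G^Ty=0$ by Lemma 3.1. Hence

$$\nabla f(x)^Tp=\sum_e\nabla\psi_e(\hat u[e])^Ty[e]=\sum_eh_e^Ty[e]=\sum_e\eta_e^TU_ep.$$

Thus $\nabla f(x)-\sum_eU_e^T\eta_e$ is orthogonal to the null space of $A$, which proves (4.3).

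Block $e$ of $W$ is $\nabla^2\psi_e(0)+\frac56\theta\rho I$, and $y^TWy\ge0$ at termination. By (3.1),

$$p^T\nabla^2f(x)p=\sum_ey[e]^T\nabla^2\psi_e(\hat u[e])\,y[e]\ge y^TWy-\tfrac{11}6\theta\rho\|y\|^2\ge-2\theta\rho\|y\|^2.$$

Since $\theta\rho^3=\mu$, this is (4.4). ∎

## 5. Inertia Control on the Assembly Tree

Algorithm 3.1 must either solve a Newton system or find a feasible direction of nonpositive curvature. We follow the principle of [FM90], and eliminate only those parts of the problem on which the reduced Hessian is positive definite. The elimination is described by subspaces, which avoids any assumption on ranks. Related exact eliminations for a fixed matrix are given by Fürer *et al.* [FHT20] and Solomonik [Sol25].

For a node $t$, let $\mathcal E_t$ consist of the blocks below $t$, and let $y[t]$ be the restriction of $y$ to these blocks. Vectors are extended by zeros, and block-diagonal matrices are restricted, as the context requires.

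Let $\mathcal P_t$ be the space of those $y\in\mathcal E_t$ for which

- the vectors $p_e=D_ey[e]$, with $e$ below $t$, agree on common variables, and
- the sum of $A_ep_e$ over these elements vanishes in every constraint that is not an interface index of $t$.

For $y\in\mathcal P_t$, let $\Gamma_ty$ list the values of the interface variables and the interface components of this sum. It has at most $\tau$ entries. Define

$$\mathcal N_t=\{y\in\mathcal P_t:\ \Gamma_ty=0\}.$$

The root has no interface, so there $\mathcal N_t=\mathcal P_t=\mathcal N$.

Let $t$ have children $t'$ and $t''$. Then $\mathcal P_t$ consists of the pairs $(y',y'')\in\mathcal P_{t'}\oplus\mathcal P_{t''}$ for which the shared variables agree and the two partial sums cancel in each constraint that ceases to be an interface index at $t$. These are at most $\tau$ homogeneous linear equations in $(\Gamma_{t'}y',\Gamma_{t''}y'')$. Moreover, $\Gamma_t(y',y'')$ is obtained by copying or adding entries of these two vectors. In particular,

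$$\mathcal N_{t'}\oplus\mathcal N_{t''}\subseteq\mathcal N_t.\tag{5.1}$$

Let $C$ be $W$ or $M$, and suppose that it is positive definite on $\mathcal N_t$. Let $S_t(C)$ be its solution operator there, and let

$$\mathcal Y_t(C)=\{y\in\mathcal P_t:\ Cy\perp\mathcal N_t\}.$$

Then $\mathcal P_t=\mathcal N_t\oplus\mathcal Y_t(C)$, and so $\dim\mathcal Y_t(C)\le\tau$. These objects can be computed from the leaves upward.

**Lemma 5.1.** *Let $C$ be positive definite on $\mathcal N_{t'}$ and $\mathcal N_{t''}$. Let $\mathcal G=\mathcal P_t\cap(\mathcal Y_{t'}(C)\oplus\mathcal Y_{t''}(C))$, and let $Z$ be a basis of $\mathcal G\cap\mathcal N_t$. Then $C$ is positive definite on $\mathcal N_t$ if and only if $Z^TCZ$ is positive definite. In that case,*

$$\mathcal Y_t(C)=\{y\in\mathcal G:Z^TCy=0\},\qquad S_t(C)=\operatorname{diag}\big(S_{t'}(C),S_{t''}(C)\big)+Z(Z^TCZ)^{-1}Z^T.\tag{5.2}$$

**Proof.** The space $\mathcal P_{t'}\oplus\mathcal P_{t''}$ is the $C$-orthogonal direct sum of $\mathcal N'=\mathcal N_{t'}\oplus\mathcal N_{t''}$ and $\mathcal Y_{t'}(C)\oplus\mathcal Y_{t''}(C)$. By (5.1), $\mathcal N'\subseteq\mathcal N_t\subseteq\mathcal P_t$. Hence

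$$\mathcal P_t=\mathcal N'\oplus\mathcal G\qquad\text{and}\qquad\mathcal N_t=\mathcal N'\oplus\operatorname{range}(Z),$$

and both sums are $C$-orthogonal. In a basis of $\mathcal N_t$ made up of bases of $\mathcal N_{t'}$ and $\mathcal N_{t''}$ and the columns of $Z$, the reduced matrix is block diagonal. All the assertions follow. ∎

At a leaf the same statements hold with $\mathcal G=\mathcal P_t$ and without the first term of $S_t(C)$.

Call $t$ *regular* if $W$ is positive definite on $\mathcal N_t$. In that case $M$ is also positive definite there, and by (5.1) the children of $t$ are regular. For a regular node, define

$$S_t=S_t(M),\qquad\mathcal X_t=\mathcal Y_t(W)+\mathcal Y_t(M).$$

For an irregular node, define $S_t=0$ and $\mathcal X_t=\operatorname{span}\{d_t\}$, where $d_t\in\mathcal N_t$ is a unit vector with $d_t^TWd_t\le0$. It is inherited from an irregular child if there is one. Otherwise it is obtained in the range of $Z$ from the breakdown of the Cholesky factorization of $Z^TWZ$. In every case, a node with children satisfies

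$$\mathcal X_t\subseteq\mathcal X_{t'}\oplus\mathcal X_{t''}.\tag{5.3}$$

## 6. An Implicit Representation of the Iterates

### 6.1. Nested subspaces

The following vectors are called *registers*, and each is given a *grade*. The vectors $g$, $r$, $Mr$, $w$ and $w_j$ have grade $0$. The layers $v^k$ and $v_j^k$ have grade $k$. There are $3+(J+1)^2$ registers, and a refresh of $e$ alters only block $e$ of each.

When node $t$ is *built*, subspaces $\mathcal V_t^0\subseteq\dots\subseteq\mathcal V_t^J$ of $\mathcal E_t$ are defined. The space $\mathcal V_t^k$ is spanned by

$$S_t^i\mathcal X_t\quad(0\le i\le k)\qquad\text{and}\qquad S_t^i\,y[t]\quad(y\text{ a register},\ 0\le i\le k-\operatorname{grade}(y)).\tag{6.1}$$

These subspaces stay fixed until the node is built again, although the registers change in the meantime. By construction,

$$\mathcal X_t\subseteq\mathcal V_t^0,\qquad S_t\mathcal V_t^k\subseteq\mathcal V_t^{k+1}\quad(k<J).\tag{6.2}$$

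The number of generators of $\mathcal V_t^J$ is at most

$$\nu=(J+1)\big(2\tau+3+(J+1)^2\big)=O(\tau\log N+\log^3N).$$

Two further properties will be maintained:

$$y[t]\in\mathcal V_t^k\quad\text{for every node }t\text{ and every register }y\text{ of grade }k,\tag{6.3}$$

$$\mathcal V_t^k\subseteq\mathcal V_{t'}^k\oplus\mathcal V_{t''}^k\quad\text{for every }k\text{ and every node }t\text{ with children }t',t''.\tag{6.4}$$

Let $Q_t$ be an orthonormal basis of $\mathcal V_t^J$. Put $\bar Q_t=\operatorname{diag}(Q_{t'},Q_{t''})$, with $\bar Q_t=I$ at a leaf. The bases are not formed explicitly. Instead, node $t$ stores

- the matrix $X_t$ for which $Q_t=\bar Q_tX_t$;
- the matrices $Q_t^TBQ_t$ and $Q_t^TS_tQ_t$;
- if $t$ is regular, the $Q_t$-coordinates of bases of $\mathcal Y_t(W)$ and $\mathcal Y_t(M)$, and the images of these bases under $\Gamma_t$;
- if $t$ is irregular, the $Q_t$-coordinates of $d_t$.

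Only the root stores the coordinates of the registers. Multiplication by $X_t$ turns the coordinates of a vector at $t$ into those of its restrictions to the children.

**Lemma 6.1.** *Suppose that the children of $t$, if any, hold correct data and satisfy (6.2) and (6.3). Given the $\bar Q_t$-coordinates of $y[t]$ for all registers $y$, node $t$ can be built in $O(\nu^3)$ operations. Afterwards (6.3) and (6.4) hold at $t$, and the $Q_t$-coordinates of the restricted registers are known.*

**Proof.** The matrix $\bar Q_t^TB\bar Q_t$ is block diagonal with known blocks. Since $\bar Q_t$ is orthonormal, the corresponding matrices for $W$ and $M$ are obtained by shifting.

If a child is irregular, its direction is inherited. Otherwise, the stored images under $\Gamma_{t'}$ and $\Gamma_{t''}$ give $\mathcal G$ and $Z$ of Lemma 5.1 by null-space computations of order at most $2\tau$. At a leaf they are computed directly from $A_e$ and $D_e$. Apply the lemma with $C=W$ and, if $t$ is regular, with $C=M$. This yields either $d_t$, or the two spaces $\mathcal Y_t$ with their interface images. By (5.2), it also yields $\bar Q_t^TS_t\bar Q_t$.

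Let $\bar{\mathcal V}^k=\mathcal V_{t'}^k\oplus\mathcal V_{t''}^k$, or $\bar{\mathcal V}^k=\mathcal E_t$ at a leaf. We claim that $S_t\bar{\mathcal V}^k\subseteq\bar{\mathcal V}^{k+1}$ for $k<J$. This is trivial at a leaf or an irregular node. At any other node, the first term of $S_t$ in (5.2) has this property by (6.2) for the children. The range of the second term lies in $\mathcal X_{t'}\oplus\mathcal X_{t''}\subseteq\bar{\mathcal V}^0$. The claim follows.

By the claim, (5.3), and (6.3) for the children, all generators (6.1) lie in $\bar{\mathcal V}^k$. This proves (6.4). It also shows that their $\bar Q_t$-coordinates are obtained exactly by at most $\nu$ multiplications with $\bar Q_t^TS_t\bar Q_t$.

Orthonormalizing these coordinate vectors gives $X_t$, and the remaining data follow by multiplication with $X_t$ and $X_t^T$. Property (6.3) holds at $t$ by (6.1). All matrices involved have order at most $2\nu$. ∎

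### 6.2. The cost of an iteration

A step can now be taken at the root alone, and a refresh involves a single path of the tree.

**Lemma 6.2.** *A nonfinal iteration of level $l$ can be carried out in $O(2^l\nu^3\log N)$ operations, preserving (6.3) and (6.4).*

**Proof.** *The step.* If the root is irregular, take $d=\pm d_{\rm root}$. The sign is found from (3.3), using the stored projection of $B$. Since $d\in\mathcal V^0_{\rm root}$, the new $w$ lies in $\mathcal V^0_{\rm root}$.

If the root is regular, then $S=S_{\rm root}$. By (3.5), (6.2) and (6.3), $\hat v^k\in\mathcal V^k_{\rm root}$ for each $k$, and its coordinates are given by the stored projection of $S$. Hence the new $v^k$ lies in $\mathcal V^k_{\rm root}$.

Copying into the centers preserves grades. Thus (6.3) continues to hold at the root, and by (6.4) it holds at every node. Norms are computed from coordinates. The step, the level and the copying cost $O(\nu^3)$ operations.

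*The search.* Let $\zeta=\xi-\xi_{l+1}$. Starting at the root, pass the coordinates of both components of $\zeta$ to the children of $t$ only if $\|\zeta[t]\|>1$. Every element that needs a refresh is reached. Nodes of equal depth have disjoint sets of blocks, and $\|\zeta\|^2<2^{l+1}$. Hence fewer than $2^{l+1}$ nodes are expanded at each depth, and the cost is $O(2^l\nu^2\log N)$.

*A refresh.* Pass the coordinates of all registers down the path from the root to $e$, saving those of the children that are off the path. At the leaf, block $e$ of every register is then explicit, and the refresh is performed.

For a node off the path, neither the elements below it nor the restrictions of the registers have changed. Its data and (6.2)–(6.4) therefore remain valid. Rebuild the nodes of the path from the leaf upward by Lemma 6.1. This costs $O(\nu^3\log N)$, and by Lemma 4.1 there are fewer than $2^{l+1}$ refreshes. ∎

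We arrive at the main result.

**Theorem 6.1.** *Under the assumptions of Section 2.1, and given a balanced assembly tree of width $\tau$, a point with the properties stated in Theorem 4.1 can be computed deterministically with $O(N+(\Delta/\mu)\log^3N)$ element evaluations and*

$$O\big(\nu^3(N+(\Delta/\mu)\log^4N)\big)=\tilde O\big(\tau^3(N+\Delta/\mu)\big)$$

*further operations. The storage required is $\tilde O(\tau^2N)$.*

**Proof.** Initially all registers are explicit, and the tree is built from the leaves upward in $O(N\nu^3)$ operations. Lemmas 4.3 and 6.2 bound the cost of the nonfinal iterations. In the final iteration, the coordinates of $\hat v+w$ are formed at the root as in Lemma 6.2. They are then passed to all leaves, which gives $x$ in $O(N\nu^2)$ operations. Each node stores $O(\nu^2)$ numbers. ∎

In all the results below, the number of element evaluations obeys the stated operation bound without the factor $\tau^3$.

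## 7. Linear Equality Constraints

Suppose that each $f_e$ is defined everywhere and that $\nabla^2f_e$ has a known Lipschitz constant $L_e\ge0$. Let $L>0$ satisfy

$$\sum_{e:\,i\in I_e}L_e^{1/3}\le L^{1/3}\qquad\text{for every variable }i.\tag{7.1}$$

Put $\ell_e=L_e^{1/3}+L^{1/3}/N$ and $D_e=(\mu^{1/3}/\ell_e)I$. This matrix is admissible at every point, since $L_e\le\ell_e^3$.

For each variable $i$ we have $\sum_{e:\,i\in I_e}\ell_e\le2L^{1/3}$, and hence $\sum_{e:\,i\in I_e}\ell_e^2\le4L^{2/3}$. The vectors in (4.3) satisfy $\|\eta_e\|\le2\mu^{2/3}\ell_e$. Therefore

$$\Big\|\sum_eU_e^T\eta_e\Big\|_\infty\le4(\mu^2L)^{1/3},\qquad2\mu\sum_e\|D_e^{-1}U_ep\|^2\le8(\mu L^2)^{1/3}\|p\|^2.\tag{7.2}$$

**Theorem 7.1.** *Let the element Hessians have known Lipschitz constants satisfying (7.1), and let $\Delta$ be finite. Given $\epsilon>0$, a feasible point and a balanced assembly tree of width $\tau$, a feasible point satisfying (1.2) can be computed in*

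$$\tilde O\big(\tau^3(N+\Delta L^{1/2}\epsilon^{-3/2})\big)$$

*operations.*

**Proof.** Apply Theorem 6.1 with $\mu=\epsilon^{3/2}/(512L^{1/2})$. The right-hand sides in (7.2) become $\epsilon/16$ and $\sqrt{L\epsilon}\,\|p\|^2$. ∎

Neither $\|\nabla^2f\|$ nor the singular values of $A$ appear in the bound. If the gradient is to be at most $\epsilon$ in the Euclidean norm, the theorem may be applied with $\epsilon/\sqrt n$. This multiplies the second term by $n^{3/4}$, so the polylogarithmic cost per classical iteration is claimed only for the maximum norm.

## 8. Inequality Constraints

In this section the objective is as in Section 7, and $\Delta$ is its gap over the set defined by all the constraints. Barrier terms are treated as further elements.

### 8.1. Bounds on the variables

Add the constraints $x\ge0$ to (1.1). Assume that $x_0>0$ and that no component of a feasible point exceeds a known number $R$. Put $\Lambda=\sum_i\log(R/(x_0)_i)$. In this subsection, $\tilde O$ hides powers of $\log(N+n)$.

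Iteration bounds for interior methods on such problems are given by Ye [Ye98] for quadratic objectives and by Haeser *et al.* [HLY19] more generally. The following theorem bounds the total work.

**Theorem 8.1.** *Under these assumptions, let $\epsilon,\chi>0$. In*

$$\tilde O\big(\tau^3(N+n+\Lambda+\Delta/\chi+\Delta L^{1/2}\epsilon^{-3/2})\big)$$

*operations one can compute a feasible $x>0$ for which there are $\lambda$ and $z>0$ with*

$$\|\nabla f(x)-A^T\lambda-z\|_\infty\le\epsilon,\qquad x_iz_i\le\chi\quad\text{for all }i,$$

$$p^T\nabla^2f(x)p+6\sum_i\frac{z_i}{x_i}p_i^2\ge-\sqrt{L\epsilon}\,\|p\|^2\qquad\text{whenever }Ap=0.$$

**Proof.** Let $\mu=\min\{\chi/44,\ \epsilon^{3/2}/(512L^{1/2})\}$, and add the elements $-32\mu\log x_i$. Assign each to a leaf that contains variable $i$, and replace that leaf by a balanced tree on itself and the elements assigned to it. The tree remains balanced and of width $\tau$. The gap of the new objective is at most $\Delta+32\mu\Lambda$.

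For a barrier element with anchor $a$, the scalar $D=a/5$ is admissible. Indeed, the third derivative of $-32\mu\log(1+s/5)$ has magnitude $64\mu/(5+s)^3\le\mu$ for $|s|\le1$.

Apply Theorem 6.1. At termination $x_i\le6a/5$, so the residual of the barrier element satisfies $|\eta_i|\le10\mu/a\le12\mu/x_i$. With $z_i=32\mu/x_i+\eta_i$, we obtain

$$20\mu\le x_iz_i\le44\mu.\tag{8.1}$$

The gradient condition follows from (4.3) and (7.2). In (4.4), the Hessian of the barrier element and its error term together contribute

$$\big(32\mu/x_i^2+50\mu/a^2\big)p_i^2\le104\mu\,p_i^2/x_i^2\le6(z_i/x_i)p_i^2.$$

The curvature condition now follows from (7.2). ∎

If all elements are quadratic, $L$ may be chosen arbitrarily small. Then $\mu=\chi/44$, and the work does not depend on $\epsilon$.

If $f$ is also convex, the same method gives high accuracy. The result is a deterministic counterpart of the nearly linear bounds in [DLY21] and [GSZ23], with cubic dependence on the width and a given interior point.

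**Corollary 8.1.** *In the setting of Theorem 8.1, let the elements be quadratic and $f$ convex. Let a positive bound $\bar\Delta\ge\Delta$ be known, and let $0<\gamma<1$. A feasible point within $\gamma\bar\Delta$ of the optimal value can be computed in $\tilde O(\tau^3((N+n)\log(2/\gamma)+\Lambda))$ operations.*

**Proof.** Run the method of Theorem 8.1 with $\mu=\bar\Delta/n$. Then repeatedly halve $\mu$ and restart from the last point. Each run uses $\chi=44\mu$, $\epsilon=\mu/R$ and a sufficiently small $L$.

Let $x$ be the result of a run, let $x'$ be feasible, and put $t_i=x_i'/x_i$. Convexity and (8.1) give

$$f(x)-f(x')\le z^T(x-x')+n\mu\le45n\mu-20\mu\sum_it_i.$$

Thus $x$ is within $45n\mu$ of the optimal value, and $O(\log(2/\gamma))$ runs suffice.

The barrier terms of the next run add $16\mu\sum_i\log t_i$ to this difference. Since $16\log t\le20t$, the gap of that run is at most $45n\mu$, which is $90n$ times its parameter. By Theorem 6.1, each run after the first costs $\tilde O(\tau^3(N+n))$. ∎

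### 8.2. Nonconvex constraints

Now add to (1.1) constraints $c_i(x)\ge0$. Each $c_i$ depends only on the variables selected by a matrix $U_i$, and is counted as one of the $N$ leaves of the given assembly tree. We assume that

- $\nabla^2c_i$ exists everywhere, has norm at most one and has Lipschitz constant one;
- $c_i\le1$ on the feasible set, and $c_i(x_0)>0$.

Any known finite bounds can be reduced to one by scaling $c_i$. Put $\Lambda=\sum_i\log(1/c_i(x_0))$.

No constraint qualification is assumed, so the tolerances are allowed to grow with the multipliers. Hinder and Ye [HY24] find approximate Fritz John points by solving $O(\epsilon^{-7/4})$ trust-region subproblems. The next theorem has the same exponent in a bound on the total work.

**Theorem 8.2.** *Under these assumptions, let $\Delta$ be finite and $0<\epsilon\le1$. In*

$$\tilde O\big(\tau^3(N+\Lambda\epsilon^{-3/4}+\Delta\epsilon^{-7/4})\big)$$

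*operations one can compute $x$ with $Ax=b$ and $c(x)>0$, for which there are $\lambda$ and $z>0$ with the following properties. For every $i$, $z_ic_i(x)\le5\epsilon/4$. For every variable $k$,*

$$\Big|\Big(\nabla f-A^T\lambda-\sum_iz_i\nabla c_i\Big)_k\Big|\le\epsilon\Big(L^{1/3}+\sum_{i:\,k\in I_i}\sqrt{z_i}\Big).$$

*Whenever $Ap=0$,*

$$p^T\Big(\nabla^2f-\sum_iz_i\nabla^2c_i+6\sum_i\frac{z_i}{c_i}\nabla c_i\nabla c_i^T\Big)p\ge-\epsilon^{1/4}\Big(2L^{2/3}\|p\|^2+5\sum_iz_i\|U_ip\|^2\Big).$$

*All functions are evaluated at $x$.*

**Proof.** Use the elements $-\epsilon\log c_i$, and set $\kappa=\epsilon^{1/4}/10$ and $\mu=9\epsilon\kappa^3$. The gap of the new objective is at most $\Delta+\epsilon\Lambda$. Theorem 6.1 therefore gives the operation count, once admissible matrices are supplied. We consider one constraint $c$, as a function of its own variables.

*Admissibility.* At an anchor $a$, define

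$$\|p\|_a^2=\frac{(\nabla c(a)^Tp)^2}{c(a)^2}+\frac{\|p\|^2}{c(a)}.$$

A Cholesky factorization gives a matrix $T$ with $\|Ts\|_a=\|s\|$. Then $\|T\|^2\le c(a)\le1$. The function $\gamma(s)=c(a+Ts)/c(a)$ has $\gamma(0)=1$ and $\|\nabla\gamma(0)\|\le1$, and its Hessian has norm and Lipschitz constant at most one.

On the ball $\|s\|\le0.1$ it follows that $\|\nabla\gamma\|\le1.1$ and $|\gamma-1|\le0.105$. On this ball the Hessian $\nabla\gamma\nabla\gamma^T/\gamma^2-\nabla^2\gamma/\gamma$ of $-\log\gamma$ has Lipschitz constant at most

$$\frac1{0.895}+\frac{3(1.1)}{0.895^2}+\frac{2(1.1)^3}{0.895^3}<9.$$

Hence $D=\kappa T$ is admissible.

*The multiplier.* At termination, $\|x-a\|\le\kappa\sqrt{c(a)}$ and $c(x)\le1.105\,c(a)$. Since $\|\nabla c(x)-\nabla c(a)\|\le\|x-a\|$, we obtain

$$\|p\|_a\le(1.1)(1.105)\|p\|_x\le\tfrac54\|p\|_x.$$

The residual $\eta$ of this element in (4.3) thus satisfies

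$$|\eta^Tp|\le(2\mu/\kappa)\|p\|_a\le23\epsilon\kappa^2\|p\|_x\qquad\text{for all }p.$$

From now on, $c$ and its derivatives are evaluated at $x$. The number $\|p\|_x$ is the Euclidean norm of $(\nabla c^Tp/c,\ p/\sqrt c)$, so we may write

$$\eta=\alpha\nabla c/c+\zeta/\sqrt c,\qquad|\alpha|,\ \|\zeta\|\le23\epsilon\kappa^2.$$

Define $z=(\epsilon+\alpha)/c$. As $\kappa\le0.1$, we have $3\epsilon/4\le zc\le5\epsilon/4$.

*The gradient.* The barrier gradient minus $\eta$ equals $-z\nabla c-\zeta/\sqrt c$, and

$$\|\zeta\|/\sqrt c\le27\kappa^2\sqrt{\epsilon z}\le\epsilon\sqrt z.$$

By (7.2), the objective elements contribute at most $4(\mu^2L)^{1/3}\le\epsilon L^{1/3}$ to each component. Summing in (4.3) gives the gradient condition.

*The curvature.* In (4.4), the Hessian of the barrier element and its error term together contribute

$$\frac{\epsilon}{c^2}(\nabla c^Tp)^2-\frac\epsilon c\,p^T\nabla^2c\,p+18\epsilon\kappa\|p\|_a^2.$$

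We use $\epsilon/c=z-\alpha/c$, $\ \epsilon/c\le4z/3$ and $\|p\|_a\le\frac54\|p\|_x$ to bound this by

$$-z\,p^T\nabla^2c\,p+6\frac zc(\nabla c^Tp)^2+41\kappa z\|p\|^2.$$

Finally, $41\kappa\le5\epsilon^{1/4}$, and the objective elements contribute the error coefficient $8(\mu L^2)^{1/3}\le2\epsilon^{1/4}L^{2/3}$ from (7.2). Summing over the constraints completes the proof. ∎

## 9. Discussion

The aim of [FM90] was to obtain everything that one iteration needs from a single factorization of $K$. Theorem 6.1 shows that, for partially separable problems of small width, one factorization with updates along paths of the tree serves the entire minimization. Inertia control suits this purpose because its outcome at a node depends only on the elements below that node. A subtree that is not refreshed keeps either its elimination or its direction of nonpositive curvature, however the rest of the problem changes.

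For fixed width, smoothness constants and tolerances, and with $\Delta$ and $\Lambda$ of order $N$, the bounds of Sections 7 and 8 are within logarithmic factors of the cost of reading the problem. We do not claim that the dependence on the tolerances is optimal at fixed width. The gain over refactorizing at every iteration also diminishes as the width grows, and it disappears when the largest fronts dominate the cost of a factorization.

The results count exact operations. The null-space computations of Section 5 involve rank decisions, and we have not analyzed rounding errors or bit complexity. The logarithmic factors are large, and the smoothness constants are assumed to be known. A practical version would need an adaptive choice of the matrices $D_e$ and a numerically stable form of Lemma 6.1.
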